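\documentclass[journal,12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algpseudocode,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}

\begin{document}
\title{Racing Random Walk: Graph-by-Graph Query Bounds for Mining Motif Concentrations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The relative frequencies of small subgraphs in an online network often have to be estimated by crawling it. The guarantee of Han and Sethu for their Waddling Random Walk multiplies three costs: the mixing time, a power of the largest degrees, and the rarity of the motif. We present the {\em Racing Random Walk (RRW)}, in which the edges of each sampled subgraph race to decide which of them may count it. It estimates the concentration of any connected motif to a given relative error. Apart from burn-in, its walk is asymptotically never longer than the earlier bound and can be polynomially shorter. We also prove a lower bound that holds on each individual graph whose parameters lie a constant factor inside the bounds given to the crawler. Up to an additive term of the order of the burn-in, any correct crawler, even one designed for that graph, needs as many queries as our walk visits distinct nodes. For fixed relative error, RRW is therefore instance-optimal up to constants and burn-in in three cases: for 3-node motifs, for all $k$-node motifs when the $(k-1)$-th degree moment is bounded, and for all motifs with at least $\Delta^k$ copies, where $\Delta$ is the given degree bound. Otherwise it loses an additive term depending only on the concentration and the confidence. The lower bound excludes only stars of concentration close to one.
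\end{abstract}

\section{Introduction}
Motif statistics summarize the local structure of a network, and they are used to compare social, biological and technological graphs. Many such graphs can be read only through an interface that returns the neighbors of one node at a time. Since requests are rationed, the cost of an estimate is mainly the number of nodes queried.

Random walks fit this interface well, but their guarantees leave two questions open. The first is whether a rare motif in a graph with high-degree nodes really needs the very long walk that the known bounds prescribe. The second is whether, on the particular graph at hand, an entirely different crawler could do much better. A worst-case lower bound does not answer the second question. This paper addresses both.

\subsection{Problem statement}
Let $G=(V,E)$ be a simple connected graph with $n$ nodes, degrees $d(v)$, maximum degree $d_{\max}$ and degree sum $D$. Fix $k\ge3$ and a connected $k$-node motif $H=M(k,m)$. As in \cite{HS}, ${\bf S}(k)$ is the family of $k$-node sets that induce connected subgraphs, and ${\bf S}(k,m)$ is the subfamily inducing $H$. Write
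\[
S=|{\bf S}(k)|,\qquad N=|{\bf S}(k,m)|,\qquad C=C(k,m)=N/S .
\]

A {\em crawler} starts at an arbitrary seed node. It may query any node it has seen for its list of neighbors. Answers are stored, so each node is paid for once. The crawler is given integers $\tau,\Delta,D_0$. Let $\cG$ be the class of connected graphs with $N\ge1$, $d_{\max}\le\Delta$ and $D_0/4\le D\le D_0$ whose lazy random walk has relaxation time at most $\tau$. A very large $\Delta$ amounts to having no information on the degrees. The values $N$, $S$ and $C$ are unknown.

Let $0<\delta\le1/2$ and $0<\alpha\le1/4$. A crawler is {\em valid} if, for every graph in $\cG$ and every seed, it returns a value in $(1\pm\delta)C$ with probability at least $1-\alpha$. Its {\em cost} on a graph and seed is the least $q$ such that it halts within $q$ queries with probability at least $1/2$. This is at most twice the expected number of queries. Let $\OPT$ be the least cost of any valid crawler on the given graph and seed. The crawler attaining $\OPT$ may have $G$ built into it, provided that it remains correct on the rest of $\cG$.

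\subsection{Related Work}
Han and Sethu \cite{HS} introduced the Waddling Random Walk (WRW). Their main bound (Lemma~1 there) is that, from a stationary start,
\begin{equation}
O\!\left(\frac{TDQ}{N\delta^2}\log\frac1\alpha\right) \label{eq:wrw}
\end{equation}
steps suffice. Here $T$ is the mixing time and $Q$ is a product of $k$ top degrees. Their proof uses $Q$ as an upper bound on the weight of a sample. A star can have weight of order $d_{\max}^{k-2}$, so we read $Q$ as being at least of this order. Chen, Li, Wang and Lui \cite{CLWL} prove a bound of the same form for a family of walks on subgraphs. The lifting estimator \cite{PS} grows a subgraph one node at a time and has variance $O(NDd_{\max}^{k-2})$ per independent sample. Sharper crawling bounds exist for special motifs. Bera and Seshadhri \cite{BS} count triangles at a cost governed by the degeneracy and the largest number of triangles on an edge, and \cite{BCHA} treats cliques and near-cliques.

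More is known when independent uniform edges are available, which is not the case for a crawler. Suppressing logarithms and the dependence on $\delta$, one can count non-induced $k$-node stars with $|E|/N^{1/(k-1)}$ queries \cite{ABG}. Any subgraph can be counted with $|E|^{\rho}/N$ queries, where $\rho$ is its fractional edge cover number \cite{AKK}. Triangles can be counted with $|E|/N^{2/3}$ neighbor-list queries \cite{TT}.

Lower bounds for crawling were proved by Chierichetti and Haddadan \cite{CH} for node averages, and for random-walk estimates of the graph size by Ben-Hamou, Oliveira and Peres \cite{BOP}. They hold on constructed families of graphs. Instance optimality has been studied for PageRank estimation \cite{TW} and for detecting collisions and subgraphs \cite{BGN}.

We borrow several ideas. Charging a subgraph to a lightly loaded part of it, and searching geometrically for an unknown count, are used in \cite{ELRS,BS}. Our waddle is a form of lifting \cite{PS} with the degree-equalizing rejection step used, for example, in \cite{BER}. Hiding extra structure behind randomly marked nodes is the idea of the decoration construction of \cite{CH}. The extremal graphs that we hide are blow-ups of the kind used in \cite{Alon,JOR}.

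\subsection{Contributions}
Section~\ref{sec:rationale} identifies the quantity that governs the problem. It is, up to constants, the fewest edges $W$ that can carry $N$ copies of $H$ or $S$ connected $k$-sets. That section also introduces the race, which reduces the variance without introducing bias.

Section~\ref{sec:rrw} presents RRW and our two main results. Theorem~\ref{thm:upper} replaces the factor $TDQ/N$ in (\ref{eq:wrw}) by $\tau D/W$. With no information on the degrees, this is of order
\[
\tau\left(\frac{D}{N^{1/\rho}}+\frac{D}{S^{1/(k-1)}}\right).
\]
Theorem~\ref{thm:lower} shows that the number of distinct nodes visited by a walk of this length is a lower bound on each individual graph, for every motif and at every confidence level $\alpha\le10^{-4}$.

Section~\ref{sec:perf} compares RRW with (\ref{eq:wrw}) and with $\OPT$, and states where the bounds do not meet. Section~\ref{sec:conclusion} concludes. All proofs are in the appendix.

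\section{The Rationale}
\label{sec:rationale}
We first describe a plain estimator, and then explain why a race improves it.

\subsection{Preliminaries and Notation}
The symbols $O$, $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend only on $k$. The lazy walk $r_0,r_1,\dots$ stays put with probability $1/2$ and otherwise moves to a uniform neighbor. It has transition matrix $P$ and stationary distribution $\pi(v)=d(v)/D$. Its relaxation time is the reciprocal of its spectral gap. For real $x>0$, its expected {\em range} is
\[
R(x)=\Ex\,|\{r_i:0\le i<x\}|,\qquad r_0\sim\pi .
\]
By stationarity, $R(jx)\le\lceil j\rceil R(x)$. Also $R(x)\le\min\{\lceil x\rceil,n\}$.

Let $\rho$ be the fractional edge cover number of $H$. By linear programming duality, it is the maximum of $\sum_i y_i$ over node weights $y\ge0$ with $y_i+y_j\le1$ on every edge of $H$. It is a half-integer in $[k/2,k-1]$. For $w>0$ put
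\[
f_H(w)=\min\{w^{\rho},\ w^{k-\rho}\Delta^{2\rho-k},\ w\Delta^{k-2}\},\qquad
f_*(w)=\min\{w^{k-1},\ w\Delta^{k-2}\}.
\]
Up to constants, these are the largest numbers of copies of $H$ and of connected $k$-sets that $w$ edges can carry with degrees at most $\Delta$. Let $W_H$ and $W_*$ be their inverse functions, and define
\begin{equation}
W=\min\{W_H(N),\,W_*(S)\}\ge1,\qquad B=D/W. \label{eq:W}
\end{equation}
For either subscript and any $j\ge1$,
\begin{equation}
jf_\bullet(w)\le f_\bullet(jw)\le j^{k-1}f_\bullet(w),\qquad
j^{1/(k-1)}W_\bullet(x)\le W_\bullet(jx)\le jW_\bullet(x). \label{eq:scale}
\end{equation}
Note that $f_H(w)=w^\rho$ for $w\le\Delta$, that $f_H(w)=w\Delta^{k-2}$ for $w\ge\Delta^2$, and that $f_H(w)\le f_*(w)$ for $w\ge1$.

We treat the numerator and the denominator of $C$ together. Let $\cF$ be either ${\bf S}(k,m)$ or ${\bf S}(k)$, let $F=|\cF|$, and let $W_\cF$ be $W_H$ or $W_*$ accordingly. The {\em load} $\lambda_e$ of an edge $e$ is the number of members of $\cF$ containing both its ends. For $\sigma\in\cF$, let $\lambda(\sigma)$ be the least load of an edge inside $\sigma$.

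\subsection{Motif statistics without racing}
Let $\theta\ge d_{\max}$ be an integer and put $\Lambda=(k-1)!\,\theta^{k-2}$. A {\em waddle} from an edge $e$ starts with the two ends of $e$ and repeats the following step $k-2$ times. It picks a uniform node $u$ of the current set and a uniform index $i\in\{1,\dots,\theta\}$, and adds the $i$-th neighbor of $u$. It fails if $i>d(u)$ or if that neighbor is already in the set.

There are $\Lambda$ equally likely sequences of choices. If $\sigma$ is a connected $k$-set containing $e$, the number $\chi\ge1$ of sequences leading to $\sigma$ is determined by $e$ and the subgraph induced by $\sigma$. On reaching $\sigma$, the waddle returns it with probability $1/\chi$ and otherwise fails. Thus each connected $k$-set containing $e$ is returned with probability exactly $1/\Lambda$. In particular, there are at most $\Lambda$ such sets. The last node added is not queried, since the other $k-1$ lists determine the induced subgraph.

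One can now estimate $F/D$ by waddling from edges met by the walk and sharing each subgraph equally among its edges. The variance of this estimator is governed by $\sum_e\lambda_e^2$. That sum is at least $F^2$ if one edge lies in every member of $\cF$.

\subsection{Why race?}
Few edges can have a high load, and few edges can carry only few subgraphs. So most members of $\cF$ contain an edge of low load, and we would like to count them from that edge. The loads are unknown, but waddles from an edge of low load tend to take longer to succeed.

A {\em race} for $\sigma$ with limit $\ell$ uses this. From each edge inside $\sigma$ we run fresh waddles until one returns a member of $\cF$ or $\ell$ waddles have been made. The edge that made the most waddles wins, with ties broken uniformly. Every race has exactly one winner, so counting $\sigma$ only from the winner introduces no bias.

\section{Racing Random Walk}
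\label{sec:rrw}
Put $L=\lceil\ln(1/\alpha)\rceil$ and $b=\tau\lceil\ln D_0\rceil$. Each walk starts at the seed and has a burn-in of $b$ steps. Its $i$-th {\em root} is the edge from $r_{b+i\tau}$ to an independently chosen uniform neighbor.

In one {\em round}, we run $\ell$ waddles from each of the first $s$ roots. Whenever one of them returns a member of $\cF$, we hold a race for that member and score a point if the root wins. The estimate from this walk is
\begin{equation}
Y=\frac{\Lambda}{2s\ell}\times(\text{number of points}). \label{eq:Y}
\end{equation}

Algorithm~\ref{alg:rrw} has two phases, which estimate $S/D$ and $N/D$. Each phase halves a guess $g$ for $F$ until the estimate supports the guess. Within a phase, the walks and their roots are kept from round to round and are extended as needed. The constant $\xi$ is large and depends only on $k$.

\begin{algorithm}[t]
\caption{Racing Random Walk}\label{alg:rrw}
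\begin{algorithmic}[1]
\Require Seed, motif $M(k,m)$, parameters $\tau,\Delta,D_0,\delta,\alpha$.
\Ensure An estimate of $C(k,m)$.
\State $g\gets(k-1)!\,f_*(D_0)$
\For{$\cF={\bf S}(k)$ and then $\cF={\bf S}(k,m)$}
\State Start $2\lceil\xi L\rceil+1$ new independent walks at the seed
\Loop
\If{$\cF={\bf S}(k)$}
\State $\theta\gets\min\{\Delta,\lceil k(4g)^{1/(k-1)}\rceil\}$;\quad $w\gets W_*(g)$;\quad $w_*\gets w$
\Else
\State $w\gets\min\{W_H(g),w_*\}$
\EndIf
\State $s\gets\lceil\xi D_0/(\delta^2w)\rceil$;\quad $\ell\gets\lceil\Lambda w/g\rceil$
\State $Y_\cF\gets$ median over the walks of the estimate (\ref{eq:Y})
\State \textbf{if} $D_0Y_\cF\ge g$ \textbf{then} leave the loop
\State $g\gets g/2$;\quad \textbf{if} $g\le1/4$ \textbf{then return} $0$
\EndLoop
\EndFor
\State \textbf{return} $Y_{{\bf S}(k,m)}/Y_{{\bf S}(k)}$
\end{algorithmic}
\end{algorithm}

\subsection{Example: 3, 4 and 5-node motif statistics}
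With no information on the degrees, $W=\min\{N^{1/\rho},S^{1/(k-1)}\}$. A star has $\rho=k-1$, so $W=N^{1/(k-1)}$. The triangle has $W=\min\{N^{2/3},S^{1/2}\}$. The five 4-node motifs other than the star have $W=\min\{N^{1/2},S^{1/3}\}$. A 5-node motif spanned by a 5-cycle, or by a triangle and a disjoint edge, has $W=\min\{N^{2/5},S^{1/4}\}$. The remaining non-star 5-node motifs, including the path, have $W=\min\{N^{1/3},S^{1/4}\}$.

\subsection{Theoretical bounds}
Let $X=1$ if $k=3$ or $N\ge\Delta^k$. Otherwise let
\[
X=\min\{\,C^{-(k-2)},\ S/W,\ D\Delta^{k-2}/N\,\}.
\]

\begin{theorem}\label{thm:upper}
Let $G\in\cG$ and put
\[
t=\frac{\tau DL}{W\delta^2}.
\]
From any seed, with probability at least $1-\alpha$, RRW returns a value in $(1\pm\delta)C$ after $O(t+bL)$ walk steps in total. Its cost is
\[
O\big(R(t)+bL+\delta^{-2}XL\big).
\]
\end{theorem}

\begin{theorem}\label{thm:lower}
There is a constant $\xi_0=\xi_0(k)$ with the following property. Let $\alpha\le10^{-4}$. Let $G\in\cG$ be any graph with relaxation time at most $\tau/\xi_0$, with $d_{\max}\le\Delta/\xi_0$ and with $D\le D_0/2$. If $H$ is a star, assume also that $C\le0.99-2\delta$. Then, for every seed,
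\[
\OPT+\tau L\ \gtrsim\ R\!\left(\frac{\tau DL}{W}\right).
\]
\end{theorem}

The slack in Theorem~\ref{thm:lower} leaves room to modify $G$ without leaving $\cG$. Enlarging $\tau$ and $\Delta$ by constant factors changes $R(t)$ by only a constant factor.

\section{Performance Analysis}
\label{sec:perf}
The comparisons in this section are analytical. We report no experiments.

\subsection{Comparison with the Waddling Random Walk}
The relaxation time is $O(T)$ \cite{LP}. With the information needed to evaluate (\ref{eq:wrw}), we may therefore take $\tau=O(T)$ and $\Delta=d_{\max}$. Since $W\ge N/\Delta^{k-2}$ and $X\lesssim D\Delta^{k-2}/N$, both $t$ and $\delta^{-2}XL$ are at most of order (\ref{eq:wrw}). So Theorem~\ref{thm:upper} is never worse, apart from the burn-in, which (\ref{eq:wrw}) omits.

The gain can be polynomial. Let $H$ be the $k$-clique. Consider a graph with constant relaxation time, $S\asymp n$, $N\asymp\sqrt n$, and a node of degree about $n^{1/(k-1)}$. Fix $\tau,\delta,\alpha$. Even with $Q=d_{\max}^{k-2}$, the bound (\ref{eq:wrw}) is at least of order $n^{3/2-1/(k-1)}\ge n$. The same holds for the sample size given by the variance bound of \cite{PS}. RRW has cost $O(n^{1-1/k})$, without knowing the maximum degree.

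\subsection{Comparison with the best crawler for a given graph}
\begin{corollary}\label{cor}
Fix $\delta$, and allow constants to depend on it. Under the hypotheses of Theorem~\ref{thm:lower}, the cost of RRW is
\[
O\big(\OPT+(b+C^{-(k-2)})L\big)\qquad\text{and also}\qquad
O\Big(\frac1n\sum_v d(v)^{k-1}\cdot(\OPT+bL)\Big).
\]
If $k=3$ or $N\ge\Delta^k$, the cost is $O(\OPT+bL)$.
\end{corollary}

The last two bounds hold however small $C$ is. The case $k=3$ covers the triangle concentration, and hence the global clustering coefficient, with no assumption on the degree distribution.

\subsection{Where the bounds do not meet}
We do not claim that the dependence on $\delta$ is optimal, or that $X$ is the smallest possible extra term. For $k=4$, however, some extra term is needed in Theorem~\ref{thm:upper}.

Let $H$ be a triangle with a pendant edge. Let $G$ be an $n$-node star with one edge added between two leaves, and take $\Delta$ large and $\tau,\delta,\alpha$ constant. Then $N=n-3$ and $t\asymp\sqrt n$. Adding a matching on any six other leaves multiplies $C$ by four, changes only their six lists, and keeps the relaxation time bounded. There are $\Omega(n)$ disjoint choices of six leaves, and a valid crawler must query each choice with constant probability. So $\OPT=\Omega(n)$.

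\section{Conclusions}
\label{sec:conclusion}
The walk length needed to estimate a motif concentration is set by the fewest edges that could carry the relevant subgraphs. Racing attains this length for every motif without knowing the counts in advance. In the cases covered by Corollary~\ref{cor}, no valid crawler saves more than a constant factor and the burn-in, even if it is designed for the input graph. It remains open whether one crawler can achieve this for very rare motifs with $k\ge4$ on all graphs with heavy-tailed degrees.

\appendix
We collect the tools first, and then prove Theorem~\ref{thm:upper}, Theorem~\ref{thm:lower} and Corollary~\ref{cor}.

\begin{theorem}[known results]\label{thm:known}
(a) \cite{Alon} For fixed $j$, a graph with $w$ edges has $O(w^{j/2})$ cycles of length $j$.
(b) \cite[Lemma 3.1]{AKK} The motif $H$ has a spanning subgraph made of disjoint odd cycles and stars such that $\rho$ is half the total length of the cycles plus the number of edges in the stars.
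(c) (\cite{Bol} and Cheeger's inequality) For every even $J\ge4$ there is a connected 3-regular graph on $J$ nodes whose relaxation time is at most an absolute constant.
\end{theorem}

We also use standard spectral facts \cite{LP}. Inner products and norms are taken in $\ell^2(\pi)$. We write $\pi h=\sum_v\pi(v)h(v)$ and $\cE(h)=\sum_{uv\in E}(h(u)-h(v))^2$. The spectrum of $P$ lies in $[0,1]$. The relaxation time is at most $\tau$ if and only if, for all $h$,
\begin{equation}
\|h-\pi h\|^2\le\tau\langle h,(I-P)h\rangle=\frac{\tau\,\cE(h)}{2D}. \label{eq:poincare}
\end{equation}
In that case $\|h-\pi h\|\le\tau\|(I-P)h\|$ and $\|P^{j\tau}h-\pi h\|\le e^{-j}\|h-\pi h\|$. Hence, if $U$ depends on a stationary walk up to time $i$, and $U'$ depends on it from time $i+j\tau$ on, the Markov property gives
\begin{equation}
|\mathrm{Cov}(U,U')|\le e^{-j}\sqrt{\Ex U^2\,\Ex U'^2}. \label{eq:cov}
\end{equation}
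Finally, $P^b(u,v)/\pi(v)\le1+De^{-b/\tau}\le2$. So after the burn-in, any nonnegative function of one walk has at most twice its stationary expectation.

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{lemma}\label{lem:count}
(i) Every connected graph with at least $k$ nodes satisfies
\[
k^{-k}\sum_v d(v)^{k-1}\le S\le(k-1)!\sum_v d(v)^{k-1},\qquad d_{\max}\le kS^{1/(k-1)}.
\]
(ii) For $G\in\cG$ we have $\sum_{\sigma\in\cF}\lambda(\sigma)\lesssim F^2/W_\cF(F)$.
\end{lemma}
\begin{IEEEproof}
(i) Growing a connected set from a node $v$ of largest degree in it gives at most $(k-1)!\,d(v)^{k-1}$ sets for each $v$. Conversely, each $v$ lies in at least $\max\{1,\binom{d(v)}{k-1}\}\ge(d(v)/k)^{k-1}$ connected $k$-sets.

(ii) Consider any $w$ edges of $G$. They contain at most $w^{k-1}$ trees on $k$ nodes, and at most $2w\min\{w,\Delta\}^{j-1}$ stars with $j$ edges. Suppose the decomposition in Theorem~\ref{thm:known}(b) has total cycle length $c$ and has $a$ stars with $p$ edges in all. Then $k-\rho=c/2+a$ and $2\rho-k=p-a$. By Theorem~\ref{thm:known}(a), the $w$ edges contain $O(w^{k-\rho}\min\{w,\Delta\}^{2\rho-k})$ copies of $H$.

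Now $W_\cF(F)=(F/A)^{1/\gamma}$ for one of the monomials $Aw^\gamma$ defining $f_H$ or $f_*$. If $\gamma=1$, then $A=\Delta^{k-2}$ and every load is $O(A)=O(F/W_\cF(F))$, which suffices. Otherwise $\gamma\ge3/2$, and by the previous paragraph any $w$ edges carry $O(Aw^\gamma)$ members of $\cF$. At most $k^2F/x$ edges have load above $x$. With $x_0=F/W_\cF(F)$,
\[
\sum_\sigma\lambda(\sigma)=\int_0^\infty|\{\sigma:\lambda(\sigma)>x\}|\,dx
\lesssim Fx_0+\int_{x_0}^\infty A(F/x)^\gamma dx\le3Fx_0 .
\]
\end{IEEEproof}

Part (i) gives $D\lesssim S\le(k-1)!f_*(D)$, and so $B\gtrsim1$.

\begin{lemma}\label{lem:round}
For a stationary walk and $\theta\ge d_{\max}$, the estimate (\ref{eq:Y}) satisfies
\[
\Ex Y=\frac FD,\qquad \frac{\Var\,Y}{(\Ex Y)^2}\lesssim\frac{D}{sW_\cF(F)}+\frac{D\Lambda}{s\ell F}.
\]
\end{lemma}
\begin{IEEEproof}
Let $\omega(\sigma,e)$ be the probability that $e$ wins a race for $\sigma$, and put $a_e=\sum_{\sigma\supseteq e}\omega(\sigma,e)$. Then $\sum_ea_e=F$ and $a_e\le\lambda_e$. A waddle from $e$ scores with probability $a_e/\Lambda$. Each root is uniform among the $D/2$ edges, so $\Ex Y=F/D$.

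Without the limit $\ell$, the number $\Gamma_e$ of waddles made by $e$ in a race would be geometric with parameter $p_e=\lambda_e/\Lambda$. Let $e'$ be an edge of least load in $\sigma$. For $e\ne e'$,
\[
\omega(\sigma,e)\le\Pr[\Gamma_e\ge\Gamma_{e'}]+\Pr[\Gamma_e\ge\ell]
\le\frac{p_{e'}}{p_e}+\frac1{p_e\ell}=\frac{\lambda(\sigma)+\Lambda/\ell}{\lambda_e}.
\]
The final bound is trivial for $e=e'$. By Lemma~\ref{lem:count}(ii),
\[
\sum_ea_e^2\le\sum_\sigma\sum_{e\subseteq\sigma}\lambda_e\,\omega(\sigma,e)\lesssim\frac{F^2}{W_\cF(F)}+\frac{F\Lambda}{\ell}.
\]

Given the roots $e_1,\dots,e_s$, the points are independent Bernoulli variables. So the expected conditional variance of $Y$ is at most $\frac{\Lambda}{2s\ell}\cdot\frac FD$. The conditional mean is $\frac1{2s}\sum_ia_{e_i}$, and by (\ref{eq:cov}) its variance is $O(\frac1{sD}\sum_ea_e^2)$. Adding the two and dividing by $(F/D)^2$ proves the lemma.
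\end{IEEEproof}

\begin{lemma}\label{lem:range}
Suppose the relaxation time is at most the integer $\tau$. Let $h_v(x)$ be the probability that a stationary walk visits $v$ in its first $x$ positions. For integers $j,x\ge1$ and real $y>0$,
\[
\sum_v\min\{1,jh_v(x)\}\le4R(j(x+\tau)),\qquad \sum_v\min\{1,y\pi(v)\}\le4R(\tau y).
\]
\end{lemma}
\begin{IEEEproof}
Take $j$ blocks of $x$ positions, each beginning $\tau$ steps after the previous one ends. The number of blocks that visit $v$ has mean $\mu=jh_v(x)$, and by (\ref{eq:cov}) its variance is at most $3\mu$. So it is positive with probability at least $\mu^2/(\mu^2+3\mu)\ge\min\{1,\mu\}/4$. Summing over $v$ gives the first bound. For the second, take $x=1$ and $j=\lceil y\rceil$, so that the last block is at time $(j-1)\tau<\tau y$.
\end{IEEEproof}

{\em Correctness.}
Call a round {\em relevant} if $g>F/4$. For the analysis, imagine that all relevant rounds are executed. The first phase starts with $g\ge S$, and by Lemma~\ref{lem:count}(i) its relevant rounds have $\theta\ge d_{\max}$. If it stops in a relevant round, then the second phase also starts with $g>F/4$ and has $\theta\ge d_{\max}$. We analyze the second phase conditionally on the first. Within a phase, the parameters of each round are then deterministic.

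Consider one stationary walk. By Markov's inequality, $\Pr[D_0Y\ge g]\le4F/g$. Summed over the rounds with $g>1600F$, this is at most $1/200$. There are at most $13$ other relevant rounds. In these, $w\le1600W_\cF(F)$ by (\ref{eq:scale}), so Lemma~\ref{lem:round} bounds the relative variance by $O(\delta^2/\xi)$. For large $\xi$, each of them has $Y\in(1\pm\delta/3)F/D$ except with probability $1/1000$. Allowing the factor $2$ for the burn-in, a walk meets all these requirements with probability at least $0.96$.

By Hoeffding's inequality, a majority of the walks do so, except with probability $\alpha/2$. The median then fails the stopping test while $g>1600F$. It passes the test at the latest when $F/4<g\le F/2$. So the phase stops in a relevant round, with $g\asymp F$ and $Y_\cF\in(1\pm\delta/3)F/D$. With probability at least $1-\alpha$ both phases succeed, and the output lies in $(1\pm\delta)C$.

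{\em Size of the rounds.}
In the relevant rounds of the first phase, $\Lambda\asymp g/W_*(g)$, so $\ell\asymp1$. Let $g_*\asymp S$ be the last guess of that phase. In the second phase, $\Lambda\asymp g_*/w_*\asymp S/W_*(S)$ and $w\gtrsim W_*(g)\ge(g/g_*)w_*$. So in both phases $\Lambda w/g\gtrsim1$ and $W\lesssim w\lesssim D$, which gives
\[
s\lesssim\delta^{-2}B,\qquad \ell\asymp\Lambda w/g,\qquad s\ell\asymp\delta^{-2}D\Lambda/g .
\]
The first bound proves the claim on walk steps. Put $y=\delta^{-2}BL$, so that $t=\tau y$. There are $O(y)$ roots in all. Summing geometric series over the relevant rounds, the number of waddles from roots is $O(y)$ in the first phase. In the second it is
\begin{equation}
O(\delta^{-2}LD\Lambda/N)=O(y/C). \label{eq:waddles}
\end{equation}
By Markov's inequality, it remains to bound the expected number of queries in the relevant rounds. We compute with stationary walks, losing at most a factor $2$ in each expectation that concerns a single walk.

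{\em Queries made by walks and roots.}
The burn-ins cost $O(bL)$. Let $x=\lceil\tau\delta^{-2}B\rceil\gtrsim\tau$. After its burn-in, each of the $O(L)$ walks visits $v$ with probability $O(h_v(x))$. By Lemma~\ref{lem:range}, together they query $O(R(t))$ nodes in expectation. The same lemma gives the following rule.
\begin{quote}
$(\dagger)$ A part of the algorithm that reaches each node $v$ an expected $O(y\pi(v))$ times makes $O(R(t))$ queries in expectation.
\end{quote}
This rule covers the ends of the roots.

{\em Queries made by races.}
A waddle from a root starts a race with probability $O(F/(D\Lambda))$. So the expected number of races is $O(L\sum_g\delta^{-2}F/g)=O(\delta^{-2}L)$.

A race for $\sigma$ makes $O(\ell)$ queries. It also makes $O(\Lambda)$ queries, because each node it reaches lies in a connected $k$-set containing an edge of $\sigma$. In the first phase $\ell\lesssim1\lesssim X$. In the second, $\ell\lesssim1/C\lesssim D\Delta^{k-2}/N$ and $\Lambda\lesssim S/W$. If $k=3$, a race queries at most one new node. If $N\ge\Delta^k$, then $w\le W_H(g)\le4g/\Delta^{k-2}$, so $\ell\lesssim1$. In every case a race costs $O(X)$.

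{\em Queries made by waddles from roots.}
Let $0<\eta\le1$, and call a root {\em low} if both its ends have degree at most $\eta\theta$. For $j\ge3$, let $p_j(v)$ be the probability that the root is low and that the waddle reaches a $j$-set containing $v$. We claim that
\begin{equation}
p_j(v)\le j\eta\,\pi(v). \label{eq:low}
\end{equation}
The node $v$ is an end of the root with probability $2\pi(v)$, and the first step from a low root succeeds with probability at most $\eta$. The probability that the root is low and $v$ is added first is at most $\sum_{u\sim v,\,d(u)\le\eta\theta}2\pi(u)/(2\theta)\le\eta\pi(v)$. This gives the case $j=3$. The induction step is
\[
p_{j+1}(v)\le p_j(v)+\sum_{u\sim v}\frac{p_j(u)}{j\theta}\le(j+1)\eta\,\pi(v).
\]

For $\eta=1$ every root is low, so $(\dagger)$ covers any $O(y)$ waddles. This settles the first phase. It also settles the second when $N\ge\Delta^k$, since then $D\Lambda/N\lesssim D/W_H(N)\le B$. When $k=3$, waddles make no queries. For the remaining cases we give one bound for each term in the definition of $X$.
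\begin{enumerate}
\item Take $\eta=C$. By (\ref{eq:waddles}), (\ref{eq:low}) and $(\dagger)$, the waddles from low roots cost $O(R(t))$. The probability that the root is not low and the first step succeeds is at most
\[
\sum_{u:\,d(u)>C\theta}2\pi(u)\frac{d(u)}{\theta}\le\frac{2\sum_ud(u)^{k-1}}{D\theta(C\theta)^{k-3}}\lesssim\frac{S}{D\Lambda C^{k-3}}.
\]
A waddle that fails at its first step makes no query. By (\ref{eq:waddles}), the roots that are not low therefore cost $O(\delta^{-2}LC^{-(k-2)})$.
\item Every node reached from a root lies in a connected $k$-set containing that root. A uniform edge lies in $O(S/D)$ such sets on average. So the total cost is $O(yS/D)=O(\delta^{-2}LS/W)$.
\item Each waddle makes fewer than $k$ queries. So (\ref{eq:waddles}) gives $O(\delta^{-2}LD\Delta^{k-2}/N)$.
\end{enumerate}
Adding all the contributions proves Theorem~\ref{thm:upper}.

\subsection{Proof of Theorem~\ref{thm:lower}}
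The plan is to choose a random node set $A$ that the walk is likely to hit but that a cheap crawler may miss. Behind such a set we can hide enough edges to change the concentration, while the graph stays in $\cG$. Throughout, $\tau_1$ is an integer upper bound on the relaxation time of $G$.

\begin{lemma}\label{lem:second}
Let $U\subseteq V$. For a stationary walk, let $Z=|U\cap\{r_0,\dots,r_{x-1}\}|$ and $\mu=\Ex Z$. Then $\Ex Z^2\le2\mu^2+3\tau_1\mu$.
\end{lemma}
\begin{IEEEproof}
Put $z(v)=\Ex[Z\mid r_0=v]$. Put $\phi(v)=h_v(x)/\pi(v)$ on $U$ and $\phi=0$ elsewhere. Ordering each pair of nodes by first visit and using the Markov property gives $\Ex Z^2\le2\langle\phi,z\rangle$. Since $0\le\phi\le x$ and $\pi\phi=\mu$, we have $\|\phi\|^2\le x\mu$.

Let $U'=U\setminus\{r_1,\dots,r_{x-1}\}$ and $\zeta={\bf 1}[r_0\in U']-{\bf 1}[r_x\in U']$. Then $\zeta$ is $Z$ minus its shift by one step. So $(I-P)z(v)=\Ex[\zeta\mid r_0=v]$, and the two indicators have the same mean. Counting nodes at their last visits gives
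\[
\mu=\sum_{j=0}^{x-1}\Pr\big[r_0\in U\setminus\{r_1,\dots,r_j\}\big].
\]
The terms are nonincreasing, so $\Pr[r_0\in U']\le\mu/x$. Thus $\|(I-P)z\|^2\le\Ex\zeta^2\le2\mu/x$, and $\|z-\mu\|\le\tau_1\sqrt{2\mu/x}$. By the Cauchy--Schwarz inequality, $\langle\phi,z\rangle\le\mu^2+\sqrt2\,\tau_1\mu$.
\end{IEEEproof}

The next lemma is a standard type of hitting-time estimate (see \cite{AF}). We prove the form that we need.

\begin{lemma}\label{lem:hit}
Suppose a stationary walk hits $A\subseteq V$ by time $x\ge\tau_1$ with probability $\eta\ge1/120$. Then there is a probability distribution $\nu$ with support $A$ such that, for all $h$,
\[
(\pi h-\nu h)^2\lesssim\frac xD\,\cE(h),\qquad \sum_{a\in A}\frac{\nu(a)^2}{d(a)}\lesssim\frac xD .
\]
\end{lemma}
\begin{IEEEproof}
Let $T_A\ge0$ be the hitting time, $u(v)=\Ex[T_A\mid r_0=v]$ and $\bar u=\pi u$. Define $\nu(v)=\pi(v)\big(1-(I-P)u(v)\big)$. This vanishes off $A$, is positive on $A$, and sums to $1$. For every $h$ we have $\pi h-\nu h=\langle h,(I-P)u\rangle$. In particular, $\langle u,(I-P)u\rangle=\bar u$. The Cauchy--Schwarz inequality and $0\preceq I-P\preceq I$ now give
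\[
(\pi h-\nu h)^2\le\frac{\bar u\,\cE(h)}{2D},\qquad
\sum_a\frac{\nu(a)^2}{\pi(a)}=1+\|(I-P)u\|^2\le1+\bar u .
\]
It remains to show that $\bar u\lesssim x$. By the Markov property,
\[
\Ex[u(r_x);\,T_A\le x]=\bar u-\Ex(T_A-x)^+=\Ex\min\{T_A,x\}\le x .
\]
By (\ref{eq:poincare}), $\|u-\bar u\|^2\le\tau_1\bar u$. So the left side is at least $\eta\bar u-\sqrt{\eta\tau_1\bar u}\ge(\eta\bar u-\tau_1)/2$. Hence $\bar u\le3x/\eta$.
\end{IEEEproof}

Call $A\subseteq V$ {\em suitable} if $|A|\le4000W$ and a stationary walk hits $A$ by time $\lceil\tau_1B\rceil$ with probability at least $1/120$.

\begin{lemma}\label{lem:plant}
There is $K=K(k)$ with the following property. Suppose that $B\ge K$, $n\ge K$ and $\Delta\ge Kd_{\max}$. If $H$ is a star, suppose also that $C\le0.99-2\delta$. Then for every suitable $A$ there is a connected graph $G_A$, containing $G$ as an induced subgraph, such that:
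\begin{enumerate}
\item the nodes of $V\setminus A$ keep their neighbor lists;
\item $G_A$ has maximum degree at most $\Delta$, degree sum at most $2D$ and relaxation time at most $K\tau_1$;
\item no number approximates the concentration of $H$ to relative error $\delta$ in both $G$ and $G_A$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
We choose a large constant $\kappa=\kappa(k)$, put $\epsilon=\kappa^{-2k}$, and then choose $K$ large in terms of $\kappa$.

{\em The connector.} Take a graph from Theorem~\ref{thm:known}(c) and hang a path of $k$ edges from each of its nodes. Call the free ends of these paths {\em ports}. Join each $a\in A$ to
\[
m_a=\min\{d(a),\lceil\nu(a)W\rceil\}\ge1
\]
ports, where $\nu$ comes from Lemma~\ref{lem:hit}. Call the result $G_0$. Below we attach a gadget with $O_\kappa(W)$ edges to further ports, which gives a graph $G_1$. No port is used twice.

Since $\sum_am_a\le W+|A|$, a connector with $O_\kappa(W)$ nodes has enough ports. As $B\ge K$, the total degree added is at most $D$. The degrees in $V$ at most double.

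Subscripts $0$ and $1$ refer to $G_0$ and $G_1$. In the following counts, the implied constants do not depend on $\kappa$. By Lemma~\ref{lem:count}(i), $S_0\lesssim S+D\lesssim S$.

{\em Case 1: $\kappa W_H(N)\le W_*(S)$.} Here we add many copies of $H$. Put
\[
w=\kappa W_H(N)=\kappa W,\qquad \beta=\min\{w,\Delta/(4k)\},\qquad w'=\min\{w,\beta^2\},
\]
so that $1\le w'/\beta\le\beta$. Let $(y_i)$ be optimal node weights in the definition of $\rho$. Replace node $i$ of $H$ by an independent set of size $\lceil(w'/\beta)^{1-y_i}\beta^{y_i}\rceil$, and replace each edge by a complete bipartite graph. Since $y_i+y_j\le1$ on edges, this graph has $O(w')$ edges. Its degrees are at most $2k\beta\le\Delta/2$, and it has at least $w'^{\,k-\rho}\beta^{2\rho-k}$ induced copies of $H$.

The gadget consists of $\lceil w/w'\rceil$ disjoint copies of this graph, with each node joined to as many ports as it has neighbors. Whether $w'=w$ or $w'=\beta^2<w$, we get $N_1\gtrsim f_H(w)\ge\kappa N$. By Lemma~\ref{lem:count}(i), $S_1\lesssim S+f_*(w)\le2S$. So $C_1\ge4C$ for large $\kappa$. We take $G_A=G_1$, and property 3 holds because $\delta\le1/2$.

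{\em Case 2: $W_*(S)<\kappa W_H(N)$.} Here we add many stars. Put $w=\kappa W_*(S)\le\kappa^2W$ and $\beta=\lfloor\min\{w,\Delta\}\rfloor$. Since $\Delta\ge K$ and $S\ge n/k\ge K/k$, we have $\beta\ge1/\epsilon$. The gadget has $\lceil w/\beta\rceil$ centers of degree $\beta$. Each center is joined to $\lceil\epsilon\beta\rceil\le2\epsilon\beta$ ports, and its other neighbors are new leaves. The neighbors of a center are pairwise nonadjacent, so the number of induced $k$-node stars in $G_1$ is at least of order $w\beta^{k-2}\gtrsim f_*(w)\ge\kappa S$.

A connected $k$-set of $G_1$ that does not lie in $G_0$ contains exactly one center. It consists of that center, some of its neighbors, and initial segments of the hanging paths. Given the neighbors, there are $O(1)$ ways to complete it. Unless the set is a star, one of these neighbors is a port. So the number of new non-star sets is
\[
O\big((w/\beta)\,\epsilon\beta^{k-1}\big)=O(\epsilon f_*(w))=O(S).
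\]
If $H$ is a star, it follows that $1-C_1\lesssim1/\kappa$. Thus $C_1>0.99\ge C+2\delta$, and $G_A=G_1$ has property 3.

Now let $H$ not be a star. If $C_0\ge4C$, take $G_A=G_0$. Otherwise $N_0\le4CS_0\lesssim N$. An independent set of $H$ has at most $\rho$ nodes, so a new copy of $H$ uses at most $\rho$ neighbors of its center. By (\ref{eq:scale}), the number of new copies is at most of order
\[
(w/\beta)\,\epsilon\beta^\rho=\epsilon(w/\beta)f_H(\beta)\le\epsilon f_H(w)\le\epsilon\kappa^{2k}N=N .
\]
Hence $C_1\lesssim C/\kappa$, so $C_1\le C/4$, and we take $G_A=G_1$.

{\em The relaxation time.} Properties 1 and 3 and the degree bounds are now established. From here on, constants may depend on $\kappa$. Let $h$ be a function on $G_A$. Write $d'$ for the degrees in $G_A$, $\cE'$ for the sum of $(h(u)-h(v))^2$ over its edges, and $c$ for the average of $h$ over the 3-regular graph. We claim that
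\begin{equation}
\sum_{v\notin V}d'(v)(h(v)-c)^2\lesssim\cE'. \label{eq:new}
\end{equation}
For the nodes of the 3-regular graph this follows from (\ref{eq:poincare}). We extend it using
\[
(h(v)-c)^2\le2(h(v)-h(u))^2+2(h(u)-c)^2 .
\]
First apply this along the hanging paths. Next, for a gadget node $v$ other than a new leaf, sum it over the ports $u$ of $v$. There are at least $\epsilon d'(v)$ of these, and no other gadget node uses them. Finally, apply it to each new leaf and its center. This proves (\ref{eq:new}).

Next, write
\[
\nu h-c=\sum_{a\in A}\frac{\nu(a)}{m_a}\sum_{u\text{ a port of }a}\big[(h(a)-h(u))+(h(u)-c)\big].
\]
The Cauchy--Schwarz inequality, (\ref{eq:new}) and Lemma~\ref{lem:hit} with $x=\lceil\tau_1B\rceil$ give
\[
(\nu h-c)^2\lesssim\cE'\sum_a\frac{\nu(a)^2}{m_a}\le\cE'\Big(\sum_a\frac{\nu(a)^2}{d(a)}+\frac1W\Big)\lesssim\frac{\tau_1}{W}\,\cE'.
\]
Lemma~\ref{lem:hit} also gives $(\pi h-\nu h)^2\lesssim\tau_1\cE'/W$, where $\pi$ still refers to $G$. The new nodes have total degree $O(W)$, and $d'\le2d$ on $V$. So (\ref{eq:poincare}) for $G$ and (\ref{eq:new}) yield
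\[
\sum_{v}d'(v)(h(v)-\pi h)^2\lesssim\tau_1\cE'+\cE'+W(c-\pi h)^2\lesssim\tau_1\cE'.
\]
Centering $h$ at its stationary mean in $G_A$ can only decrease the left side. By (\ref{eq:poincare}), $G_A$ has relaxation time $O(\tau_1)$.
\end{IEEEproof}

We now prove Theorem~\ref{thm:lower}. Take $\xi_0=2K$ and $\tau_1=\lceil\tau/\xi_0\rceil$. Relaxation times are at least $1$, so $\tau\ge\xi_0$ and $K\tau_1\le\tau$. If $B<K$ or $n<K$, then $R(\tau BL)\lesssim\tau L$ and there is nothing to prove. Otherwise Lemma~\ref{lem:plant} applies, and $G_A\in\cG$ for every suitable $A$. Put
\[
x=\lceil\tau_1B\rceil,\qquad L_1=\min\{L,\lceil W\rceil\},\qquad R_1=R(xL_1),\qquad \mu=\frac{R_1}{2L_1}.
\]
Lemma~\ref{lem:range} gives $R_1\ge\frac n4\min\{1,L_1/W\}$. As $L_1\le2W$, this implies $n/\mu\le16W$. We also have $R(\tau BL)\lesssim R_1$: this follows from subadditivity if $L_1=L$, and from $R_1\ge n/4$ otherwise. If $\mu<2\tau_1$, then $R_1\lesssim\tau L$ and we are done. So assume that $\mu\ge2\tau_1$.

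Suppose that a valid crawler has cost $q\le R_1/32$ on $G$. With probability at least $0.4$ over its random choices, it halts within $q$ queries and is correct. Fix such choices, and let $U$ be the set of nodes that it does not query. A stationary walk with $xL_1$ positions visits at least $R_1-q\ge R_1/2$ nodes of $U$ on average. So the number $Z$ of nodes of $U$ visited in $x$ positions has mean at least $\mu$. By Lemma~\ref{lem:second}, $\Ex Z^2\le5(\Ex Z)^2$. The Paley--Zygmund inequality then gives $\Pr[Z\ge\mu/2]\ge1/20$.

Form $A$ by including each node of $V$ independently with probability $1/\mu\le1/2$. This distribution does not depend on the crawler's choices. Since $L\le2\ln(1/\alpha)$,
\[
\Pr[A\subseteq U]\ge e^{-2q/\mu}\ge e^{-L_1/8}\ge\alpha^{1/4}.
\]
Condition on $A\subseteq U$. Jointly over $A$ and the walk, the walk hits $A$ by time $x$ with probability at least $(1-e^{-1/2})/20\ge1/60$. So with probability at least $1/120$ over $A$, the hitting probability is at least $1/120$. By Markov's inequality, $|A|>240n/\mu$ has probability at most $1/240$, and $240n/\mu\le4000W$. Hence $A$ is suitable with conditional probability at least $1/240$.

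If $A\subseteq U$ is suitable, the crawler behaves on $G_A$ exactly as on $G$, so its answer is wrong for $G_A$. Averaging over its random choices and over $A$, there is a suitable $A$ for which it errs on $G_A$ with probability at least $0.4\,\alpha^{1/4}/240=\alpha^{1/4}/600$. This exceeds $\alpha$ when $\alpha\le10^{-4}$, which contradicts validity. Thus $\OPT>R_1/32$, and Theorem~\ref{thm:lower} follows.

\subsection{Proof of Corollary~\ref{cor}}
For fixed $\delta$, Theorem~\ref{thm:lower} gives $R(t)\lesssim\OPT+bL$. The first and last bounds follow from Theorem~\ref{thm:upper} and the definition of $X$.

For the remaining bound, the cost never exceeds $n$. So it is $O(R(t)+bL+\min\{n,LS/W\})$. Lemma~\ref{lem:range} gives $R(t)\gtrsim\min\{n,Ln/W\}$, and $S\gtrsim n$. Hence the cost is $O((S/n)R(t)+bL)$. Finally, $S\asymp\sum_vd(v)^{k-1}$ by Lemma~\ref{lem:count}(i).

\end{document}
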